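\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[body={6.5in,8.6in}]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nt}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\nf}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\hX}{\widehat X}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hG}{\widehat G}
\newcommand{\hS}{\widehat S}
\newcommand{\tX}{\widetilde X}

\title{Minimax Rates for Matrix Co-completion\\ via the Excess Trace Norm}
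\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-label learning from sparse samples of a feature matrix $X\in\R^{n\times d}$ and of binary labels with logits $Z\in\R^{n\times l}$. An existing bound for this problem assumes that $[X;Z]$ has small trace norm. We show that this bound cannot hold over the whole trace-norm ball, and that the label error is governed by a finer quantity, the \emph{excess trace norm} $\nt{[X;Z]}-\nt{X}$. We give a convex estimator that adapts to this quantity and allows unbounded logits. For $d=O(n)$ and normalized features, it is minimax optimal up to constants for every radius and every value of the excess. When the labels carry their proportional share of the trace norm, its label error is smaller than the earlier bound by a factor $\sqrt{(d+l)/l}$. It can be consistent even when neither matrix can be completed by itself.
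\end{abstract}

\section{Introduction}
In \emph{weakly supervised multi-label learning}, most labels are missing, and often many features are missing too. Goldberg et al.~\cite{gold} treated both at once by completing the concatenation of the two matrices. Xu et al.~\cite{xu} replaced the labels by latent logits $Z$ and called the resulting task \emph{co-completion}. Let $M=[X;Z]$ be the side-by-side concatenation, $N=n+d+l$, and $|\Omega|$ the expected number of observations. For $\nt M\le\alpha\sqrt{rn(d+l)}$ and $|\Omega|\ge N\log N$, their main theorem states that with high probability
\begin{equation}\label{eq:xu}
\KL(\sigma(Z)\|\sigma(\hZ))+\frac dl\,\frac{\nf{\hX-X}^2}{n(d+l)}\lesssim\alpha\sqrt{\frac{rN}{|\Omega|}}\sqrt{\frac{d+l}{l}},
\end{equation}
where $\sigma$ is the sigmoid and $\KL$ is averaged over the $nl$ labels.

Other results cover neighbouring models. One-bit matrix completion~\cite{dav} is optimal over a trace-norm ball for $Z$, but it does not use features. Collective matrix completion~\cite{ak} has a fast rate, free of logarithms, for bounded matrices of exact rank (see also~\cite{lw}). It bounds the error of all columns together, and so gives no guarantee for the labels when there is less than one observed label per instance. Completion with side information~\cite{xjz,chd,ym} takes the features as fully given, though possibly inexact. Transfer methods~\cite{jal} and principal component regression~\cite{pcr} allow missing covariates, but assume a shared subspace or a regression model. We know of no result that determines how much sparsely observed features help under the trace-norm assumption alone.

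In this paper, we answer this question in terms of
\[
\exc(M)=\nt{[X;Z]}-\nt X .
\]
We prove an upper bound for every matrix in the ball with bounded features, and a lower bound for every value of the excess. At the largest value, they give the minimax order of the left side of \eqref{eq:xu}, which shows that \eqref{eq:xu} needs correction. At the typical value, they give a label bound without the factor $\sqrt{(d+l)/l}$. Our estimator learns from the Gram matrix $XX^\top$. As is known from subspace estimation and one-sided completion~\cite{clcpc,clv,zznl}, this matrix can be estimated from far fewer samples than $X$ itself.

Section~\ref{sec:alg} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} concludes. All proofs not given there are in the Appendix.

\section{Algorithm}\label{sec:alg}
We first fix the model, then give the objective and the way to optimize it.

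\subsection{Formulation}
The labels $Y_{ij}\in\{0,1\}$ have mean $\sigma(Z_{ij})$. Each entry of $X$ is observed with probability $p$, and each entry of $Y$ with probability $q$. All these random variables are independent. The observed index sets are $\Omega_X$ and $\Omega_Y$. The setting of \cite{xu} is $p=q=|\Omega|/(n(d+l))$.

Fix $\gamma>0$. For $0<\Delta\le\tau$, let
\[
\cM(\tau,\Delta)=\{M=[X;Z]:\ \max_{ij}|X_{ij}|\le\gamma,\ \nt M\le\tau,\ \exc(M)\le\Delta\}.
\]
The choice $\Delta=\tau$ puts no restriction on the excess. The label error of $A\in\R^{n\times l}$ is
\[
\K(A)=nl\cdot\KL(\sigma(Z)\|\sigma(A))=\sum_{ij}\KL(\sigma(Z_{ij})\|\sigma(A_{ij})).
\]
We write $\|\cdot\|$ for the operator norm, $G=XX^\top$ and $S=G^{1/2}$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. For a confidence parameter $\delta\in(0,1/3]$, put
\[
t=\log\max\{n,1/\delta\},\qquad l_\delta=\min\Big\{\frac l\delta,\ l+\frac tq\Big\},\qquad
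\mu=\sqrt{\frac{n+l}q},\qquad \nu=\gamma\,\frac{(n(n+d))^{1/4}}{\sqrt p}.
\]

\subsection{Learning Objective}
Let $\tX$ equal $X/p$ on $\Omega_X$ and $0$ elsewhere. Let $\hG$ be $\tX\tX^\top$ with its diagonal multiplied by $p$. This is the usual unbiased estimate of $G$~\cite{lou}. With $\zeta=C_1\nu$, define
\begin{equation}\label{eq:W}
\hS=(\hG-\zeta^2I)_+^{1/2},\qquad W=\frac{\hS}{\tr\hS}+\frac{\hS^2}{\tr\hS^2},
\end{equation}
where $(\cdot)_+$ sets negative eigenvalues to zero, and $W=0$ if $\hS=0$. Thus $W\succeq0$ and $\tr W\le2$.

Following the idea of~\cite{chd}, we split the logits into a part explained by the features and a residual. Let $\cL(A)=\sum_{(i,j)\in\Omega_Y}\log\sigma((2Y_{ij}-1)A_{ij})$. The estimate $\hZ$ is any solution of
\begin{equation}\label{eq:obj}
\min_A\ -\cL(A)+\pen(A),\qquad \pen(A)=\min_{A=W^{1/2}V+B}\ \lambda_1\nt B+\lambda_2\nf V,
\end{equation}
with $\lambda_1=C_2\sqrt{q(n+l)}$ and $\lambda_2=C_2\sqrt{ql_\delta}$. For the features we use the estimator of~\cite{klt},
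\begin{equation}\label{eq:X}
\hX=\arg\min_A\ \tfrac12\nf{A-\tX}^2+\lambda_0\nt A,\qquad\lambda_0=C_0\gamma\sqrt{(n+d)/p}.
\end{equation}
Here $C_0,C_1,C_2$ are sufficiently large absolute constants.

\subsection{Optimization}
As a problem in $(V,B)$, \eqref{eq:obj} is a smooth convex loss plus two norms whose proximal maps are explicit. Proximal gradient descent therefore applies. Our guarantees concern the exact minimizer. Algorithm~\ref{alg} summarizes the procedure. It uses neither $\tau$ nor $\Delta$.

\begin{algorithm}[h]
\caption{Co-completion through the Gram matrix}\label{alg}
\begin{algorithmic}[1]
\State Input the observations and $p,q,\gamma,\delta$;
\State Soft-threshold the singular values of $\tX$ at $\lambda_0$ to get $\hX$;
\State Compute $W$ by \eqref{eq:W};
\State Solve \eqref{eq:obj} to get $\hZ$, and output $[\hX;\hZ]$.
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}
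The upper bounds assume
\begin{equation}\label{eq:cond}
\min\big\{n,\ p\sqrt{n(n+d)},\ q(n+l)\big\}\ge t.
\end{equation}
For $p=q$ and $\delta\ge1/N$, this follows from $|\Omega|\ge N\log N$. Our first lemma explains what the excess measures.

\begin{lemma}\label{lem:exc}
(i) One can write $Z=S^{1/2}V+B$ with $\nf V^2\le2\exc(M)$ and $\nt B\le\exc(M)$.

(ii) Conversely, if $Z=S^{1/2}V+B$, then $\exc(M)\le\frac12\nf V^2+\nt B$.

(iii) If the $l$ label columns are a uniformly random subset of the columns of a fixed matrix $M$, then $\E\exc(M)\le\frac l{d+l}\nt M$.
\end{lemma}

By (iii), an excess of at most $\tau l/(d+l)$ is typical when the columns are exchangeable, as they are in the synthetic model of~\cite{xu}. The next two lemmas control the two stages of the label estimator.

\begin{lemma}\label{lem:gram}
Assume \eqref{eq:cond} and $\max|X_{ij}|\le\gamma$. With probability at least $1-\delta/2$,
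\[
\|\tX-X\|\le\lambda_0\qquad\text{and}\qquad\tfrac12G-\zeta^2I\preceq\hG\preceq\tfrac32G+\zeta^2I.
\]
\end{lemma}

\begin{lemma}\label{lem:oracle}
Assume \eqref{eq:cond}. Conditionally on $\Omega_X$, with probability at least $1-\delta/2$,
\[
\K(\hZ)\le2\min_A\{\K(A)+\pen(A)/q\}.
\]
\end{lemma}

To state the rates, let $\omega=\min\{\tau,\gamma\sqrt{nd}\}$ and
\begin{align*}
F(x)&=\min\big\{\Delta\omega,\ (\Delta\tau x)^{1/2},\ (\Delta^2\omega^2x)^{1/3}\big\},\\
\rho(\nu,m)&=\min\Big\{nl,\ \min\{\Delta^2,\Delta\mu\}+\min\big\{F(\mu^2),\ \Delta\nu+F(m/q)\big\}\Big\},\\
\varphi&=\min\big\{\omega^2,\ \gamma\tau\sqrt{(n+d)/p}\big\}.
\end{align*}
In $\rho$, the term $F(\mu^2)$ is the cost of ignoring the features, and $\Delta\nu+F(m/q)$ is the cost of using them.

\begin{thm}\label{thm:up}
Assume \eqref{eq:cond}. For all $0<\Delta\le\tau$ and all $M\in\cM(\tau,\Delta)$, with probability at least $1-\delta$,
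\[
\nf{\hX-X}^2\le C\varphi\qquad\text{and}\qquad
\K(\hZ)\le C\rho(\nu,l_\delta)\le C\Big(\Delta(\mu+\nu)+\sqrt{\Delta\tau l_\delta/q}\Big).
\]
\end{thm}

\begin{thm}\label{thm:low}
Let $p\le1/2$, $0<\Delta\le\tau$ and $\nu_0=\gamma\sqrt{n/p}$. For every estimator and each statement below, there is an $M\in\cM(\tau,\Delta)$ for which the inequality holds with probability at least $1/64$.
\begin{enumerate}
\item[(a)] $\nf{\hX-X}^2\ge c\varphi$.
\item[(b)] If $\gamma^2q\le1$, then $\K(\hZ)\ge c\rho(\nu_0,l)$.
\item[(c)] If $\gamma^2q\le1$ and $\tau\ge\gamma\sqrt{nd(1+pn)}$, then $\K(\hZ)\ge c\rho(\nu,l)/\sqrt{\log(ed)}$.
\end{enumerate}
\end{thm}

In the notation of \eqref{eq:xu}, the label bound reads as follows.

\begin{cor}\label{cor}
Let $p=q$, $\gamma\le1$, $|\Omega|\ge N\log N$ and $\delta\ge1/N$. Suppose that $M\in\cM(\tau,\eta\tau)$ with $\tau=\alpha\sqrt{rn(d+l)}$ and $\eta\in(0,1]$. With probability at least $1-\delta$,
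\[
\KL(\sigma(Z)\|\sigma(\hZ))\le C\alpha\sqrt{\frac{rN}{|\Omega|}}\cdot\frac{d+l}l\Big(\eta+\sqrt{\frac{\eta\,l_\delta}N}\Big).
\]
For $\eta=l/(d+l)$ this is $O\big(\alpha\sqrt{rN/|\Omega|}\big)$ if $\delta$ is fixed, or if $\delta=1/N$ and $pl\ge\log N$.
\end{cor}
\begin{proof}
Use $\mu,\nu\le\sqrt{N/p}$ in Theorem~\ref{thm:up} and divide by $nl$. In both special cases $l_\delta=O(l)$.
\end{proof}

\paragraph{Remarks}
\emph{Optimality.} Fix $\delta<1/64$, so that $l_\delta\asymp l$. Assume \eqref{eq:cond}, $p\le1/2$ and $\gamma^2q\le1$, the last of which holds whenever $\gamma\le1$. If $d=O(n)$, then $\nu\asymp\nu_0$. Hence $\rho(\nu,l)$ is the minimax label error up to constants, for all $l$, $\tau$ and $\Delta$. For every shape, $\Delta=\tau$ gives $\rho\asymp\min\{nl,\tau^2,\tau\mu\}$. So the minimax order of the left side of \eqref{eq:xu} over the whole ball is
\[
\frac{\min\{nl,\tau^2,\tau\mu\}}{nl}+\frac dl\,\frac{\varphi}{n(d+l)}.
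\]
The new part of this picture is the label rate for $\Delta<\tau$. The rate $\varphi$ is essentially known~\cite{klt,cha}.

\emph{Comparison with \eqref{eq:xu}.} No estimator satisfies \eqref{eq:xu} over the whole ball. Take $n=d$, $l=\lceil\sqrt n\rceil$, $\alpha=r=1$ and $p=q=1/2$. The right side of \eqref{eq:xu} is then $O(n^{-1/4})$. However, Step~1 in the proof of Theorem~\ref{thm:low} forces $\KL\ge c$, using matrices with $X=0$ and $|Z_{ij}|\le1$. The bound $\gamma$ on the features also cannot be dropped, since $\varphi=\tau^2$ for large $\gamma$. On the positive side, at $\eta=l/(d+l)$, Corollary~\ref{cor} improves the label part of \eqref{eq:xu} by the factor $\sqrt{(d+l)/l}$.

\emph{Comparison with other methods.} The bound of \cite{dav} is $\K\lesssim\mu\nt Z$, and Lemma~\ref{lem:oracle} shows that our estimator satisfies it too. By Lemma~\ref{lem:exc}(i), it gives $\mu\sqrt{\Delta\tau}$ on $\cM(\tau,\Delta)$. For $p=q$, $\gamma\le1$, $d=O(n)$ and fixed $\delta$, Theorem~\ref{thm:up} multiplies this by $\sqrt{\Delta/\tau}+\sqrt{l/(n+l)}$. The gain requires the features. Letting $p\to0$ in Theorem~\ref{thm:low}(b) shows that any estimator ignoring them has error $\gtrsim\min\{nl,F(\mu^2)\}$. The bound of \cite{ak} gives $\KL\lesssim rN/(pnl)$, with a constant that is exponential in the size of the logits. It can be smaller than ours for bounded matrices of exact rank $r$, but it is vacuous when $pl<r$.

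\emph{Two examples.} Fix $l$ and $\delta$, and let $\gamma=1$, $q=n^{-1/2}$, $\tau=2\sqrt{nd}$ and $\Delta=\tau l/(d+l)$. Most instances then have no observed label, and $F(\mu^2)\asymp n$, so no method based on the labels alone is consistent. If $d=n$ and $p=q$, the minimax value of $\KL$ has order $n^{-1/4}$. If $d=n^2$ and $p=n^{-5/4}$, then most feature columns are entirely unobserved and $\varphi\asymp nd$, so $X$ cannot be recovered either. Nevertheless we obtain $\KL=O(n^{-1/8})$, which is optimal up to a factor $\sqrt{\log n}$.

\section{Conclusion}\label{sec:con}
We showed that the excess trace norm determines how much partially observed features help in predicting labels, and we gave a convex estimator that adapts to it. The rate is sharp for $d=O(n)$. For $d\gg n$, it is sharp up to a factor $\sqrt{\log d}$ when $\tau\ge\gamma\sqrt{nd(1+pn)}$. For $d\gg n$ and smaller $\tau$, our bounds leave a gap between $\nu_0$ and $\nu$, which we have not closed.

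\appendix
\section{Standard tools}
\begin{itemize}
\item[(T1)] If $PP^\top\preceq RR^\top$, then $P=RO$ for some $O$ with $\|O\|\le1$~\cite{dou}. The matrix square root is operator monotone. Also $\nt{PR}\le\nf P\nf R$.
\item[(T2)] Let $\Gamma\in\R^{a\times b}$ have i.i.d.\ centered entries with variance one and sub-Gaussian norm $O(1)$. Then $\|\Gamma\Gamma^\top-bI\|\le C(\sqrt{b(a+x)}+a+x)$ with probability at least $1-2e^{-x}$~\cite[Theorem 4.6.1]{ver}.
\item[(T3)] A convex $1$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies $\P[f>\E f+x]\le e^{-x^2/8}$~\cite[Theorem 6.10]{blm}.
\item[(T4)] Let $T$ be a sum of independent centered $n\times n$ matrices, each of norm at most $R$. Put $\sigma_0^2=\max\{\|\E TT^\top\|,\|\E T^\top T\|\}$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $T$. Then $\E\|T\|\le C(\sigma_0+(v+R)\log^2(2n))$. This follows from the sharp matrix concentration theorem of \cite[Section 2.3]{bvh} by Hermitian dilation, the bound $\|T_{\rm free}\|\le2\sigma_0$, and Young's inequality.
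\end{itemize}

\section{Proofs of the upper bounds}
\subsection{Proof of Lemma~\ref{lem:exc}}
Take the polar decomposition $M=QO$, with $Q=(MM^\top)^{1/2}$, $\|O\|\le1$ and $O^\top QO=(M^\top M)^{1/2}$. Split $O=[O_X;O_Z]$, and put $a_X=\tr(O_X^\top QO_X)$ and $a_Z=\tr(O_Z^\top QO_Z)$. Then $a_X+a_Z=\tr Q=\nt M$. Since $X=Q^{1/2}\cdot Q^{1/2}O_X$,
\[
a_X=\langle X,O_X\rangle\le\nt X\le\tfrac12(\tr Q+a_X).
\]
Hence $\exc(M)\le a_Z\le2\exc(M)$.

For (i), note that $Q\succeq S$ by (T1), and that $\tr(Q-S)=\exc(M)$. Take $B=(Q-S)O_Z$ and $V=S^{1/2}O_Z$. Then $Z=S^{1/2}V+B$, $\nt B\le\exc(M)$ and $\nf V^2\le a_Z$.

For (ii), the matrices $[X;S^{1/2}V]$ and $S^{1/2}[S^{1/2};V]$ have the same nonzero singular values. Their trace norm is therefore at most $\tr S+\frac12\nf V^2$. Now add $B$ by the triangle inequality.

For (iii), $a_Z$ is the sum of the diagonal entries of $(M^\top M)^{1/2}$ over the label columns. Its mean is $\frac l{d+l}\nt M$. \qed

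\subsection{Proof of Lemma~\ref{lem:gram}}
Let $\off(\cdot)$ set the diagonal to zero. The next lemma uses the moment comparison method of Bandeira and van Handel~\cite{bavh}, with a skewed comparison variable as in~\cite{lvhy}. Cai, Han and Zhang~\cite{chz} adapted this method to Gram matrices and obtained the same order when $pn\gtrsim\log n$. Removing the diagonal allows us to treat smaller $p$.

\begin{lemma}\label{lem:sparse}
Let $E\in\R^{n\times d}$ have independent centered entries with $|E_{ij}|\le1$ and $\E E_{ij}^2\le p\le1$. For $x\ge1$, with probability at least $1-2ne^{-x}$,
\[
\|\off(EE^\top)\|\le C\big(p\sqrt{d(n+x)}+pn+x\big),\qquad\|E\|^2\le C\big(p(n+d)+x\big).
\]
\end{lemma}
\begin{proof}
Let $H=\off(EE^\top)$ and $m=2\lceil x\rceil$. Expand $\E\tr H^m$ over closed walks $i_1,j_1,\dots,i_m,j_m,i_1$ in which consecutive row indices differ. Group the walks by shape, that is, up to relabeling rows and columns. Only shapes that use each of their edges at least twice contribute.

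Such a shape, with $u$ rows, $v$ columns and $e$ distinct edges, contributes at most $n^ud^vp^e$. It is connected, so $e\ge u+v-1$. Each of its columns has at least two distinct neighbours, so $e\ge2v$. Put
\[
\theta=\max\{p,\min\{1,m/n\}\},\qquad a=\theta n,\qquad b=dp^2/\theta.
\]
Then
\[
n^{u-1}d^vp^e\le n^{u-1}d^v\,\theta^{u-1-v}p^{2v}=a^{u-1}b^v.
\]
Indeed, if $u-1\ge v$, use $\theta\ge p$ and $e\ge u+v-1$. Otherwise use $\theta\le1$ and $e\ge2v$.

Let $n'=\lceil a\rceil+m$ and $d'=\lceil b\rceil+m$. Let $E'\in\R^{n'\times d'}$ have i.i.d.\ entries equal to $2$ with probability $1/3$ and to $-1$ otherwise. These entries are centered, and all their moments of order at least two are at least one. Put $H'=\off(E'E'^\top)$. Since $u,v\le m$, each shape above contributes at least $n'a^{u-1}b^v$ to $\E\tr H'^m$, and all other shapes contribute zero. Thus
\[
\E\|H\|^m\le\frac n{n'}\,\E\tr H'^m\le n\,\E\|H'\|^m .
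\]
We have $\|H'\|\le2\|E'E'^\top-2d'I\|$ and $m\le n'$. So (T2) gives $(\E\|H'\|^m)^{1/m}\lesssim\sqrt{n'd'}+n'$. Moreover $n'\lesssim pn+m$, $ab=ndp^2$ and $bm\le dp^2\max\{n,m\}$. Therefore
\[
\sqrt{n'd'}+n'\lesssim p\sqrt{d(n+m)}+pn+m.
\]
Markov's inequality gives the first bound, with failure probability at most $ne^{-x}$. For the second, use $\|E\|^2\le\|H\|+\max_i\sum_jE_{ij}^2$ and apply Bernstein's inequality to each row.
\end{proof}

We now prove Lemma~\ref{lem:gram}. Let $E=\tX-X$, and let $D$ be the diagonal part of $XE^\top$. Comparing entries gives
\[
\hG-G=\off(EE^\top)+XE^\top+EX^\top-D.
\]
Since $n\le e^t$ and $e^{-t}\le\delta$, a sufficiently large constant multiple $x$ of $t$ makes each failure probability below at most $\delta/8$.

Lemma~\ref{lem:sparse} applied to $pE/\gamma$, together with \eqref{eq:cond}, gives $\|\off(EE^\top)\|\lesssim\nu^2$ and $\|E\|\le\lambda_0$. Bernstein's inequality and $t\le n$ give $\|D\|\lesssim\gamma^2(\sqrt{dt/p}+t/p)\lesssim\nu^2$.

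For the cross term, let $J=X^\top(G+\nu^2I)^{-1/2}$. Then $\|J\|\le1$, and each row $J_j$ has squared norm at most $\gamma^2n/\nu^2\le p$. Recall that $|E_{ij}|\le\gamma/p$ and $\E E_{ij}^2\le\gamma^2/p$. So $EJ=\sum_{ij}E_{ij}e_iJ_j$ satisfies (T4) with
\[
\sigma_0\le\gamma\sqrt{n/p},\qquad v\le\gamma/\sqrt p,\qquad R\le\gamma/\sqrt p.
\]
Hence $\E\|EJ\|\lesssim\gamma\sqrt{n/p}$. By (T3) and \eqref{eq:cond}, $\|EJ\|\lesssim\gamma\sqrt{n/p}+\gamma\sqrt t/p\lesssim\nu$. Finally, for a unit vector $u$,
\[
2|u^\top EX^\top u|=2\big|u^\top EJ(G+\nu^2I)^{1/2}u\big|\le\tfrac12u^\top(G+\nu^2I)u+2\|EJ\|^2.
\]
Adding these bounds gives $\pm(\hG-G)\preceq\frac12G+C\nu^2I$. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}
We combine the contraction argument of \cite{dav} with the convexity argument of \cite{vdg}. Condition on $\Omega_X$. The penalty is then a fixed norm, with dual norm
\[
\pen^*(\Xi)=\max\big\{\|\Xi\|/\lambda_1,\ \nf{W^{1/2}\Xi}/\lambda_2\big\}.
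\]
Let $A_0$ minimize $q\K(A)+\pen(A)$, and let $r_0$ be the minimum. Fix $R>4r_0$ and put
\[
T=\frac1R\sup_{\pen(A-A_0)\le R}\big|\cL(A)-\cL(A_0)-\E[\cL(A)-\cL(A_0)]\big|.
\]
Let $\Xi$ have independent uniform signs on $\Omega_Y$ and zeros elsewhere, and let $f(x)=(x-1/8)_+$. The function $\log\sigma$ is $1$-Lipschitz, and $f$ is convex and nondecreasing. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{lt} therefore give $\E f(T)\le\E f(4\pen^*(\Xi))$. Hence
\[
\P[T>1/4]\le8\,\E f\big(4\|\Xi\|/\lambda_1\big)+8\,\E f\big(4\nf{W^{1/2}\Xi}/\lambda_2\big).
\]
For large $C_2$, each expectation is at most $\delta/32$. For the first, integrate the tail bound of Lemma~\ref{lem:sparse}, using $q(n+l)\ge t$. For the second, note that $\E\nf{W^{1/2}\Xi}^2=ql\tr W\le2ql$. If $l_\delta=l/\delta$, use $f(x)\le2x^2$. Otherwise $\lambda_2^2=C_2^2(ql+t)$, and we integrate the tail bound (T3), using $\|W\|\le2$.

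Suppose that $T\le1/4$. We have $\E[\cL(A_0)-\cL(A)]=q(\K(A)-\K(A_0))$. So if $\pen(A-A_0)\le R$ and the objective \eqref{eq:obj} is no larger at $A$ than at $A_0$, then
\[
q\K(A)+\pen(A)\le r_0+R/4<R/2.
\]
In particular $\pen(A-A_0)<3R/4$. By convexity, the condition on the objective holds along the whole segment from $A_0$ to $\hZ$. Thus this segment never reaches distance $R$ from $A_0$, and so $q\K(\hZ)<R/2$. Let $R\downarrow4r_0$ to finish. \qed

\subsection{Proof of Theorem~\ref{thm:up}}
We work on the events of Lemmas~\ref{lem:gram} and~\ref{lem:oracle}. Optimality in \eqref{eq:X} and $\|\tX-X\|\le\lambda_0$ give $\nf{\hX-X}^2\le\nf{A-X}^2+4\lambda_0\nt A$ for every $A$. The choices $A=0$ and $A=X$, with $\nf X\le\omega$, prove the feature bound.

For the labels, we have $\K(0)\le nl\log2$. Since $\sigma'\le1/4$, we also have $\K(A)\le\nf{A-Z}^2/8$. Thus $\K(\hZ)\lesssim\min\{nl,\Psi(Z)\}$, where
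\[
\Psi(A)=\min_{V',B'}\ \nf{A-W^{1/2}V'-B'}^2+\mu\nt{B'}+\sqrt{l_\delta/q}\,\nf{V'}.
\]
Note that $\Psi(A+A')\le2\Psi(A)+2\Psi(A')$. Write $Z=S^{1/2}V+B$ as in Lemma~\ref{lem:exc}(i). Then
\[
\Psi(B)\le\min\{\Delta^2,\Delta\mu\},\qquad\Psi(S^{1/2}V)\le\nf{S^{1/2}V}^2\le2\Delta\omega.
\]
For $\theta>0$, put $b_\theta=\min\{\tau,\omega^2/\theta\}$. Taking $\theta\to0$ or $\theta=(\omega^2x/\Delta)^{1/3}$ shows that
\begin{equation}\label{eq:inf}
\inf_{\theta>0}\big\{\Delta\theta+\sqrt{\Delta b_\theta x}\big\}\le2\min\big\{(\Delta\tau x)^{1/2},(\Delta^2\omega^2x)^{1/3}\big\}.
\end{equation}
We bound $\Psi(S^{1/2}V)$ in two more ways.

\emph{Ignoring the features.} Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $\theta$. Then $\tr(\Pi S)\le b_\theta$. The choice $V'=0$, $B'=\Pi S^{1/2}V$ gives
\[
\Psi(S^{1/2}V)\le2\Delta\theta+\mu\sqrt{2\Delta b_\theta}.
\]
With \eqref{eq:inf} and the bound $2\Delta\omega$, this yields $\Psi(S^{1/2}V)\lesssim F(\mu^2)$.

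\emph{Using the features.} By Lemma~\ref{lem:gram}, $\hG-\zeta^2I\preceq\frac32G$. Weyl's monotonicity principle then gives $\tr\hS\le2\tau$ and $\tr\hS^2\le2\omega^2$. So $\hS\preceq2\tau W$, and also $\hS\preceq\theta I+\hS^2/\theta\preceq\theta I+2\omega^2W/\theta$. In the other direction,
\[
G\preceq2\hG+2\zeta^2I\preceq2\hS^2+4\zeta^2I\preceq4(\hS+\zeta I)^2.
\]
Taking square roots, we obtain
\[
S\preceq2\hS+2\zeta I\preceq4b_\theta W+2(\theta+\zeta)I.
\]
By (T1), $S^{1/2}=2\sqrt{b_\theta}\,W^{1/2}O_1+\sqrt{2(\theta+\zeta)}\,O_2$ with $\|O_1\|,\|O_2\|\le1$. The choice $V'=2\sqrt{b_\theta}\,O_1V$, $B'=0$ gives
\[
\Psi(S^{1/2}V)\lesssim\Delta(\theta+\nu)+\sqrt{\Delta b_\theta l_\delta/q}.
\]
With \eqref{eq:inf} and the bound $2\Delta\omega$, this yields $\Psi(S^{1/2}V)\lesssim\Delta\nu+F(l_\delta/q)$. Combining the bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:low}}
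We say that \emph{the error is $\gtrsim y$} if, for every estimator, some $M\in\cM(\tau,\Delta)$ has $\K\ge cy$ with probability at least $1/64$.

\paragraph{Reduction.} We use Assouad's method. Let $U$ be an array of independent uniform signs. Attach to these signs disjoint sets of $w$ label entries each. On each set, let $Z$ equal $a$ times the sign, and let $Z$ be zero elsewhere. Here $0<a\le1$ and $qwa^2\le1$. Draw $X$ given $U$, and assume the following.
\begin{itemize}
\item[(A)] Flipping one sign changes the law of the observed features by at most $3/4$ in total variation.
\item[(B)] $M\in\cM(\tau,\Delta)$ with probability at least $63/64$.
\end{itemize}
We claim that the error is then $\gtrsim\nf Z^2$.

A flip changes the law of the observed labels by at most $qwa^2/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. Features and labels are independent given $U$. So the two joint laws have overlap $\int\min(dP,dP')\ge\frac14\cdot\frac12$. Consequently, at each nonzero entry of $Z$, the estimated probability fails to lie on the correct side of $1/2$ with probability at least $1/16$. With probability at least $1/32$, this happens at a fraction at least $1/32$ of these entries. Each such entry costs at least $2(\sigma(a)-1/2)^2\ge a^2/10$. Together with (B), this proves the claim.

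We use two patterns. In the \emph{column pattern}, $k\le l$ and $U\in\{\pm1\}^{n\times k}$, and each column of $aU$ is repeated $w=\lfloor l/k\rfloor$ times. By varying $a$, we can give $\nf Z^2$ any positive value up to $\min\{kn/q,nl/2\}$. In the transposed \emph{row pattern}, $k\le n$, and $\nf Z^2$ can take any positive value up to $\min\{kl/q,nl/2\}$. For real $k>0$, put $\bar s(k)=\min\{\tau/k,\omega/\sqrt k\}$.

\paragraph{Step 1: no features.} Take $X=0$ and the column pattern. Since $\nt Z\le\sqrt k\nf Z$, the error is $\gtrsim\min\{\Delta^2/k,kn/q,nl\}$. Choose the integer $k\in[1,l]$ nearest to $\Delta\sqrt{q/n}$. This gives $\min\{\Delta^2,\Delta\sqrt{n/q},nl\}$. Together with the transposed construction, it shows that the error is
\begin{equation}\label{eq:s1}
\gtrsim\min\{\Delta^2,\Delta\mu,nl\}.
\end{equation}

\paragraph{Step 2: known features.} Let $d'\in(d/2,d]$ be a power of two, and let $k\le\min\{n,d'\}$. Use the row pattern, whose $k$ blocks have $w=\lfloor n/k\rfloor$ rows each. On block $g$, let every row of $X$ be $h$ times row $g$ of a Hadamard matrix of order $d'$. Pad with zeros.

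Then $S=s\Pi$, where $s=h\sqrt{wd'}$ and $\Pi$ is a projection of rank $k$ with $\Pi Z=Z$. Choose $s=\bar s(k)/2$. Then $h\le\gamma$ and $\nt X\le\tau/2$. By Lemma~\ref{lem:exc}(ii), $\exc(M)\le\nf Z^2/(2s)$. So (B) holds if $\nf Z^2\le\Delta s$, and (A) is trivial. The error is
\begin{equation}\label{eq:s2}
\gtrsim\min\{\Delta\bar s(k),\ kl/q,\ nl\}.
\end{equation}
Replacing $k$ by $\min\{k,n,d'\}$ extends this to all $1\le k\le d$.

\paragraph{Step 3: hidden features.} Use the column pattern. We first show that
\begin{equation}\label{eq:hid}
G\succeq(s^2/n)\,UU^\top\quad\Longrightarrow\quad\exc(M)\le\nf Z^2/(2s).
\end{equation}
Let $P=(UU^\top)^{1/2}$, so that $\tr P\le k\sqrt n$ and $S\succeq sP/\sqrt n$. By (T1), there are $O_1,O_2$ of norm at most one with $Z=a\sqrt w\,PO_1$ and $P^{1/2}=(\sqrt n/s)^{1/2}S^{1/2}O_2$. Hence $Z=S^{1/2}V$ with $\nf V^2\le a^2w(\sqrt n/s)\tr P\le\nf Z^2/s$. Lemma~\ref{lem:exc}(ii) now gives \eqref{eq:hid}.

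For $k\le\min\{d,l\}$, let $X$ repeat each column of $hU$ exactly $w'=\lfloor\min\{d/k,1/p\}\rfloor$ times, padded with zeros. Choose $h$ so that $s=h\sqrt{nw'}$ equals $\frac12\min\{\bar s(k),\nu_0\}$. Then $h\le\gamma$, $\nt X\le ks\le\tau/2$ and $G=(s^2/n)UU^\top$. So (B) holds if $\nf Z^2\le\Delta s$. All copies of a given sign are unobserved with probability $(1-p)^{w'}\ge1/4$, which gives (A). The error is
\begin{equation}\label{eq:s3}
\gtrsim\min\{\Delta\nu_0,\ \Delta\bar s(k),\ kn/q,\ nl\}.
\end{equation}
Replacing $k$ by $\min\{k,l\}$ extends this to all $1\le k\le d$.

\paragraph{Step 4: proof of (b).} The function $F$ is subadditive. In view of \eqref{eq:s1}, it therefore suffices to show that the error is $\gtrsim\min\{F(l/q),nl\}$ and $\gtrsim\min\{\Delta\nu_0,F(n/q),nl\}$.

For $x\in\{l/q,n/q\}$, let $\kappa>0$ solve $\Delta\bar s(\kappa)=\kappa x$. Then $F(x)=\Delta\bar s(\max\{1,\kappa\})\le\kappa x$. If $\kappa\le d$, take $k=\max\{1,\lfloor\kappa\rfloor\}$ in \eqref{eq:s2} or \eqref{eq:s3}, respectively.

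If $\kappa>d$, then $x\le F(x)\le\Delta\gamma\sqrt n\le\Delta\sqrt{n/q}$. When $x\ge n/q$, this implies $\sqrt x\le\Delta$ and $F(x)\le\min\{\Delta^2,\Delta\mu\}$, so \eqref{eq:s1} suffices. This settles the case $x=n/q$ completely. In the remaining case, $x=l/q$ with $l<n$. Then $F(x)\le\min\{\Delta\nu_0,F(n/q)\}$, which is already covered.

\paragraph{Step 5: proof of (c).} We may assume $d\ge C'n$ for a large constant $C'$, since otherwise (b) applies. Put $L=\log d$. By the argument of Step~4, it suffices to prove \eqref{eq:s3} with $\nu$ in place of $\nu_0$, up to a factor $\sqrt L$. We may also assume $k\le l$ and $k\le cd$ for a small constant $c$.

We hide $U$ behind a low-rank Gaussian background. Let $m=\lceil C(pn+L)\rceil$ with $C$ large, and let $A\in\R^{n\times m}$ have independent uniform entries $\pm m^{-1/2}$. Let $\Gamma_1\in\R^{m\times d}$ and $\Gamma_2\in\R^{k\times d}$ be standard Gaussian. For small constants $c_2\ll c_1$, set
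\[
X=hA\Gamma_1+\beta U\Gamma_2,\qquad h=\frac{c_1\gamma}{\sqrt L},\qquad\beta=\frac{2s}{\sqrt{nd}},\qquad s=\frac{c_2\min\{\bar s(k),\nu\}}{\sqrt L}.
\]

We first check (B). Each entry of $X$ is Gaussian with variance at most $(c_1^2+4c_2^2)\gamma^2/L$. As $nd\le d^2$, we have $\max|X_{ij}|\le\gamma$ with probability at least $127/128$. The ratio $(m+k)/d$ is small. So by (T2), with probability at least $127/128$, the matrix obtained by stacking $\Gamma_1$ on $\Gamma_2$ has all its singular values in $[\sqrt d/2,2\sqrt d]$. On this event $G\succeq(s^2/n)UU^\top$, and by the assumption on $\tau$,
\[
\nt X\le2h\sqrt{nmd}+4ks\le\tau/2 .
\]
By \eqref{eq:hid}, (B) holds if $\nf Z^2\le\Delta s$.

To check (A), reveal $A$ as well. Let $T_j$ be the set of observed rows in column $j$. By Bernstein's inequality, (T2) and a union bound, with probability at least $1/2$ we have $A_{T_j}A_{T_j}^\top\succeq I/4$ for all $j$. Fix $(A,\Omega_X)$ in this event. Given $U$, the observed columns are independent centered Gaussian vectors with covariances
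\[
\Sigma_j=h^2A_{T_j}A_{T_j}^\top+\beta^2U_{T_j}U_{T_j}^\top\succeq h^2I/4.
\]
Flipping a sign in row $i$ changes $\Sigma_j$ to $\Sigma'_j$, with $\nf{\Sigma_j-\Sigma_j'}^2=8\beta^4(|T_j|-1)\mathbf 1[i\in T_j]$. The divergence between the two Gaussian laws is at most its symmetrized version, which is
\[
\tfrac12\tr\big(\Sigma_j^{-1}(\Sigma_j'-\Sigma_j)\Sigma_j'^{-1}(\Sigma_j'-\Sigma_j)\big)\le8\nf{\Sigma_j-\Sigma_j'}^2/h^4.
\]
Sum over $j$ and integrate over the event. Since $\nu^4\le2\gamma^4nd/p^2$, the result is at most
\[
64\beta^4ndp^2/h^4\le2048\,(c_2/c_1)^4.
\]
For small $c_2/c_1$, Pinsker's inequality bounds the total variation by $\frac12+\frac14$. So (A) holds, and the error is $\gtrsim\min\{\Delta s,kn/q,nl\}$, as required.

\paragraph{Step 6: proof of (a).} Take $Z=0$ and the matrix $X$ of Step~3, now with any $k\le d$ and $h\le\gamma$. Then $\nt X\le\sqrt k\nf X$. So within $\cM(\tau,\Delta)$, we can give $\nf X^2$ the value $\frac12\min\{\tau^2/k,\gamma^2kn/p,\gamma^2nd\}$. Each sign is estimated wrongly with probability at least $1/8$. Hence $\nf{\hX-X}^2\ge\nf X^2/16$ with probability at least $1/16$. Optimizing $k$ as in Step~1 gives $\min\{\tau^2,\gamma\tau\sqrt{n/p},\gamma^2nd\}$. The transposed construction gives the same with $\sqrt{d/p}$ in place of $\sqrt{n/p}$. The larger of the two is $\gtrsim\varphi$. \qed

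\end{document}
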